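# Linear classification with fixed curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of mistakes of an online learner can depend strongly on the order of the examples. A threshold on $n$ points, for instance, costs about $\log n$ mistakes in random order and one mistake in sorted order. For halfspaces on $n$ random points of the sphere in $\mathbb R^d$, random order costs $\Theta(d\log(n/d))$ mistakes, whereas a learner that re-sorts the pool as labels arrive makes only $O(d\log\log n)$. Curricula, however, are usually fixed before training starts. In this work we determine the power of such fixed orders. For every $d\ge3$ and $n\ge2d$, on a typical pool, the best order costs $\Theta(d\log(n/d))$ mistakes, even though it is chosen with full knowledge of the pool. If the order may also use a pilot estimate of the target with noise level $\sigma$, the bound becomes $\Theta(d\log(n\sigma/d))$, which random order achieves with the same pilot. The gain from ordering is therefore due to adaptivity. The condition $d\ge3$ is necessary.

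## 1 Introduction

Curriculum learning, that is, presenting examples in a purposeful order, is a widely used training strategy [1]. A common recipe scores the examples with a pretrained model and sorts them once from easy to hard [2]. Online learning gives a precise measure of what an order is worth: the learner predicts each label before seeing it, and we count its mistakes.

Four ordering models are standard. The order can be the worst one, a random one, the best one fixed in advance [3], or *self-directed*, meaning that each example is chosen after the previous labels have been seen [4]. For halfspaces on a uniformly random pool, Diakonikolas, Kontonis, Tzamos and Zarifis [5] showed that worst and random orders cost about $d\log n$ mistakes, while self-directed learning costs $O(d\log\log n)$. This leaves the best order open. Is it enough to choose the order well, or must the order react to the labels? To our knowledge, no lower bound growing with $n$ has been published for the best order in this setting.

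The main difficulty is that the order is selected after the pool has been seen. The next example is then neither uniform nor independent of the earlier ones. In the plane this freedom reduces the number of mistakes to two, so a lower bound has to use geometry that first appears in dimension three.

Our contributions are as follows. (1) We determine the best-order mistake bound on random pools up to absolute constants, for all $d\ge3$ and $n\ge2d$. (2) We extend the bound to orders computed from a pilot estimate. (3) We obtain an exponential separation, in the dependence on $n$, between best-order and self-directed learning of halfspaces. (4) We give a lower-bound method that controls all orders through statistics of the whole pool.

## 2 Related work

Self-directed learning was studied by Goldman and Sloan [4], and the best-order model by Ben-David, Kushilevitz and Mansour [3]. Separations between the two are known for specially constructed classes [6, 7]. Hanneke, Moran and Shafer [8] classify the possible rates when the sequence is known in advance but chosen by an adversary. Empirically, Wu, Dyer and Neyshabur [9] found little advantage of curricula over random order on standard benchmarks.

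The work closest to ours is [5]. Its random-order bound applies Long's PAC lower bound [10] to every prefix of the sequence. That argument needs each prefix to be an i.i.d. sample, which fails for a selected order.

Our proof uses several known ideas. The comparison of Bayes mistakes with label entropy goes back to Haussler, Kearns and Schapire [11]. Revealing a target through increasingly accurate Gaussian observations is a form of stochastic localization [12, 13]. The weights in Algorithm 1 are a regularized variant of online $\ell_1$ Lewis weights [14, 15], and we analyze them with the usual log-determinant potential.

## 3 Formal description

We first define the model. We then describe two obstacles to a lower bound and the conditions that remove them.

**Preliminaries.** Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. We write $\varphi_\varsigma$ for the density of $\mathcal N(0,\varsigma^2)$, $h$ for the binary entropy, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $P_E$ for the orthogonal projection onto a subspace $E$.

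The **pool** $X=(x_1,\dots,x_n)$ consists of independent uniform points of $S^{d-1}$, and $\rho_{st}=x_s\cdot x_t$. A **target** $w$ assigns the labels $Y_s=\operatorname{sign}(w\cdot x_s)$. The learner knows $X$ and fixes an order. It then predicts the labels in that order and sees each label after predicting it. The **best-order mistake bound** $M_{\rm best}(X)$ is the minimum, over orders and randomized learners, of the expected number of mistakes on the worst target.

**Example 3.1.** Let $d=2$. Replace each $x_s$ by $\pm x_s$ so that all points lie on one half-circle, and sort them by angle. The label changes at most once. Predicting the previous label gives $M_{\rm best}(X)\le2$.

From now on, $d\ge3$.

### 3.1 Curricula and their mistake bounds

Our lower bound holds already for a random target. Fix $\sigma\in(0,1]$ and let
$$w=v+\sigma g,\qquad v\sim\mathcal N(0,(1-\sigma^2)I),\qquad g\sim\mathcal N(0,I),$$
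with $v,g,X$ independent. The direction of $w$ is uniform. The learner is given the **pilot** $v$, and $\sigma=1$ means that there is no pilot.

A **curriculum** is an order $\pi$ chosen as a function of $(X,v)$. Let $B(X,v,\pi)$ be the least expected number of mistakes in the order $\pi$, conditional on $(X,v)$. Define
$$B_{\min}(X)=\mathbb E_v\min_\pi B(X,v,\pi),\qquad B_{\max}(X)=\mathbb E_v\max_\pi B(X,v,\pi),\qquad N=\frac{n\sigma}{d}.$$
Randomizing the order or the predictions cannot improve on $B_{\min}$.

### 3.2 Two problems of learning in a selected order

**Selection bias.** The labels have entropy of order $d\log N$ in every order, but entropy alone does not force mistakes. In Example 3.1 a single mistake reveals about $\log n$ bits, because the examples approach the target's boundary in decreasing order of margin. We have to show that one order cannot arrange this for many targets at once.

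**The shape problem.** An order may exhaust one small cap of the sphere before it moves to the next. The posterior of $w$ then becomes far from round, with a shape that changes over time. To retain the factor $d$, the analysis has to follow this shape.

### 3.3 Regularity conditions

The conditions below are used only inside the proof, and Lemma 4.1 shows that they hold with high probability. Assume that $N$ exceeds a sufficiently large absolute constant, and set
$$\Lambda=N^{1/3000},\qquad \Gamma=\Lambda^{24/d},\qquad J=\lceil\Lambda^{160}\rceil,\qquad K=3\cdot10^6,$$
$$\Delta=\sigma N^{-1/3},\qquad \delta=\sigma N^{-2/3},\qquad \omega=K\Gamma\Lambda d/n,\qquad \eta=N^{-2/3},\qquad \tau=N^{-1/3}.$$
Then
$$\omega\le K\Lambda^9d/n\le\delta,\qquad \Delta^2/\sigma^2=\delta^2/\Delta^2=\eta,\qquad \eta\tau^{-3/2}=\sqrt\tau=\Lambda^{-500}.$$

**Finer estimates.** Realize $v,a,a',w$ as successive partial sums of independent isotropic Gaussian vectors, with $w-a\sim\mathcal N(0,\Delta^2I)$ and $w-a'\sim\mathcal N(0,\delta^2I)$. We call $v,a,a'$ **estimates** of **levels** $\sigma,\Delta,\delta$. Put
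$$f_s=\varphi_\Delta(a\cdot x_s),\qquad F_s=\varphi_{2\Delta}(a\cdot x_s),\qquad D_s=\varphi_\delta(a'\cdot x_s).$$
The **mass** $f_s\le2F_s$ is the density of $w\cdot x_s$ at zero, given $(X,a)$.

For an estimate $m$ of level $\varsigma$, let $p^m_{st}(\alpha)$ be the density at $(0,0)$ of the bivariate normal law with mean $(m\cdot x_s,m\cdot x_t)$, variances $\varsigma^2$ and correlation $\alpha$. A pair $s\ne t$ is **close** if $1-|\rho_{st}|<\tau$, and **far** otherwise.

**Blocks, cells and classes.** Fix a curriculum and let $F_s^v=\varphi_{2\sigma}(v\cdot x_s)\le1/\sigma$. Cut the order into consecutive, possibly empty **blocks** $\mathcal B_1,\dots,\mathcal B_J$ with
$$\sum_{s\in\mathcal B_j}F^v_s\le \frac1J\sum_sF_s^v+\frac1\sigma.$$

Partition the sphere into at most $\Lambda^{72}$ **cells** of diameter at most $4/\Gamma$. If $\Gamma\le2$, one cell suffices. Otherwise use the Voronoi cells of a $1/\Gamma$-net of size at most $(1+2\Gamma)^d\le\Gamma^{3d}$.

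A **class** is the set of indices in one block whose points lie in one cell. There are at most $J\Lambda^{72}$ classes, and they depend only on $(X,v)$.

Define
$$W=\sum_j\sum_{s,t\in\mathcal B_j}f_sf_t(1+d\rho_{st}^2),$$
$$V=\sum_{\text{classes }\mathcal K}\mathbb E\Big[\Big\|\sum_{s\in\mathcal K}(D_s-f_s)x_sx_s^\top\Big\|_F^2\;\Big|\;X,v,a\Big],$$
$$U=\sum_{(s,t)\text{ close}}\Big(p^a_{st}\big((1-\eta)\rho_{st}\big)+\frac{\Delta^2}{\omega^2}\int_{|\alpha-\rho_{st}|\le\omega^2/\Delta^2,\ |\alpha|<1}p^a_{st}(\alpha)\,d\alpha\Big).$$

**Definition 3.1.** The triple $(X,v,a)$ is **regular** if the following hold.

- **(A1)** $\sum_sf_s\ge n/\sqrt\Lambda$, $\ \sum_sF_s\le\Lambda n$, and $\|\sum_sF_sx_sx_s^\top\|_F^2\le\Lambda n^2/d$.
- **(A2)** $W\le\Lambda^{-39}n^2$.
- **(A3)** $U+V\le\Lambda^{-499}n^2/d$.
- **(A4)** For every subspace $E$ of dimension $\lfloor d/2\rfloor+1$, the points with $\|P_Ex_s\|^2\le1/(20000\,\Gamma)$ have total mass at most $n/\Lambda$.

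Condition (A3) addresses selection bias: near the target's boundary, each class looks the same at the scales $\Delta$ and $\delta$. Condition (A4) limits the shape problem.

## 4 Linear classification with fixed curricula

### 4.1 Method

Condition on a regular triple, so that $w\sim\mathcal N(a,\Delta^2I)$. Before each block we give the learner a Gaussian hint about $w$, which can only reduce its optimal number of mistakes. The hints must be accurate enough that few examples remain in doubt. They must also lag behind the labels, so that part of each new hint was already conveyed by earlier labels. Algorithm 1 chooses covariances with both properties.

> **Algorithm 1: Covariances of the hints**
>
> 1. For $0\le j\le J$, set $\mu_j=n/\Lambda+\sum_{s\in\mathcal B_1\cup\dots\cup\mathcal B_j}f_s$, $\ b_j=d/\mu_j$, and $\theta_j=(K\Gamma b_j)^{-2}$.
> 2. Set $G_0=0$ and $\Sigma_0=\theta_0^{-1}I=\omega^2I$.
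> 3. For $j=1,\dots,J$:
>    - For $s\in\mathcal B_j$, set $\nu_s=\|x_s\|_{\Sigma_{j-1}}$ and $r_s=b_{j-1}+\sup\{\|x\|_{\Sigma_{j-1}}:x\text{ in the cell of }x_s\}$.
>    - Set $A_j=\sum_{s\in\mathcal B_j}f_sx_sx_s^\top/r_s$, $\ G_j=G_{j-1}+A_j$, and $\Sigma_j=(\theta_jI+G_j)^{-1}$.

We have $\Delta^2I\succeq\Sigma_0\succeq\dots\succeq\Sigma_J$. Hence we can realize $a,u_0,\dots,u_J,w$ with independent Gaussian increments such that $w-u_j\sim\mathcal N(0,\Sigma_j)$. The **hint** $u_{j-1}$ is revealed before block $j$.

Let $Y^j$ denote the labels of the first $j$ blocks. We track
$$Q=\sum_{j=1}^J\operatorname{tr}(\Sigma_{j-1}A_j)=\sum_s\frac{f_s\nu_s^2}{r_s},\qquad \mathcal H=\sum_{j=1}^JH(Y^j\mid Y^{j-1},u_{j-1}).$$

### 4.2 Theoretical results

**Regularity.** *Selecting the order does not destroy the regularity of the pool.*

**Lemma 4.1.** For every curriculum, $(X,v,a)$ is regular with probability at least $1-C/\sqrt\Lambda$.

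The proof is in App. B.1. The quantity $V$ is a sum over pairs selected by the order. We first average over $a$, which the order cannot see. Each term then becomes so small that we can sum over all pairs in the pool, and this sum does not depend on the order.

The next three lemmas are conditional on a regular triple. They are proved in App. B.2–B.4.

**Examples in doubt.** *The expected number of examples left in doubt by the hints is $O(Q)$.* Example $s$ is in doubt with probability of order $f_s\nu_s$.

**Lemma 4.2.** $Q\ge\frac14d\log\Lambda$ and $\sum_sf_s\nu_s\le CQ$.

**Entropy.** *Despite the hints, the labels carry entropy $\Omega(Q)$.*

**Lemma 4.3.** $\mathcal H\ge Q/10$.

**Mistakes.** *Constant entropy per doubtful example forces mistakes.*

**Lemma 4.4.** For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that the conditional expected number $M$ of mistakes of any learner satisfies
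$$\mathcal H\le C_\varepsilon M+\varepsilon\Big(\sum_sf_s\nu_s+d\Big).$$

**The mistake bound.** *All curricula are equivalent up to a constant factor.*

**Theorem 1.** There are absolute constants $c,C,N_0>0$ such that the following holds for all $d\ge3$, $\sigma\in(0,1]$ and $N=n\sigma/d\ge N_0$. With probability at least $1-N^{-c}$ over the pool,
$$c\,d\log N\;\le\; B_{\min}(X)\;\le\; B_{\max}(X)\;\le\; d\log N+Cd.$$

**Corollary 4.1.** Let $d\ge3$ and $n\ge2d$, and suppose there is no pilot. With probability at least $0.99$ over the pool:

(a) $M_{\rm best}(X)=\Theta(d\log(n/d))$.

(b) If $n\ge Cd$, every fixed-order learner makes at least $c\,d\log(n/d)$ mistakes with probability at least $c$ on a uniformly random target.

Both statements are proved in App. B.5.

**Remark 4.1.** For every $\beta\in(0,1/2]$ and sufficiently large $n$, the self-directed learner of [5] labels a uniformly random pool with $O(d\log\log n\cdot\log(1/\beta))$ mistakes, with probability at least $1-\beta$. Take $\beta$ to be a sufficiently small absolute constant. By part (b), fixed orders need $\Omega(d\log(n/d))$ mistakes at the same confidence level.

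## 5 Discussion and conclusion

On a random pool in dimension at least three, the best fixed order is within a constant factor of the worst one. A pilot reduces the optimal number of mistakes from $\Theta(d\log(n/d))$ to $\Theta(d\log(n\sigma/d))$, but sorting by the pilot gives at most a further constant factor. The exponential improvement of self-directed learning requires an order that reacts to the labels.

**Limitations.** The constants are far from optimal, and constant-factor gains can matter in practice. The theorem concerns noiseless labels and uniform pools. It compares optimal learners, so a curriculum may still help a particular algorithm such as gradient descent.

**Future work.** We do not know the optimal number of mistakes when the learner may re-sort the pool a limited number of times. Extending the result to log-concave pools is another natural question.

## A Details on Gaussian and spherical estimates

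We use three standard facts.

- **Plackett's identity** [16]. Let $(Z_1,Z_2)$ be bivariate normal with fixed means, variances $\varsigma^2$ and correlation $\alpha$. The derivative of $\mathbb E[\operatorname{sign}Z_1\operatorname{sign}Z_2]$ in $\alpha$ is $4\varsigma^2$ times the density of $(Z_1,Z_2)$ at the origin.
- **Small projections** [17, Lemma 2.2]. If $y$ is uniform on the unit sphere of $\mathbb R^\ell$, $\dim E=k<\ell$ and $\beta<1$, then $\Pr(\|P_Ey\|^2\le\beta k/\ell)\le(e\beta)^{k/2}$.
- **The Donsker–Varadhan inequality.** $\mathrm{KL}(P\|P')\ge\mathbb E_P\psi-\log\mathbb E_{P'}e^\psi$.

**Lemma A.1.** For $s\ne t$, $\rho=\rho_{st}$ and $0<\tau'\le1/8$,
$$\mathbb E\big[(1-|\rho|)^{-1/2};\,1-|\rho|\le\tau'\big]\le C\sqrt{\tau'}/d^2,\qquad \mathbb E\big[(1+d\rho^2)^2(1-|\rho|)^{-1/2}\big]\le C.$$

*Proof.* The density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Since $d\ge3$, the first expectation is at most $4\sqrt d\,2^{-(d-3)}\sqrt{\tau'}$. For the second, split at $1-|\rho|=1/8$ and use the first bound together with $\mathbb E\rho^4\le3/d^2$. ∎

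Both expectations are infinite for $d=2$, in agreement with Example 3.1.

**Lemma A.2.** Let $m$ be an estimate of level $\varsigma$, and put $F^m_s=\varphi_{2\varsigma}(m\cdot x_s)$. Let $s\ne t$, $\rho=\rho_{st}$ and $|\alpha|<1$.

(a) $p^m_{st}(\alpha)\le C(1-|\alpha|)^{-1/2}F^m_sF^m_t$ and $|\partial_\alpha p^m_{st}(\alpha)|\le C(1-|\alpha|)^{-3/2}F^m_sF^m_t$.

(b) Let $m'$ be a later estimate, of level $\varsigma'$. Given $(X,m)$, the mean of $\varphi_{\varsigma'}(m'\cdot x_s)$ is $\varphi_\varsigma(m\cdot x_s)$, and the mean of $\varphi_{\varsigma'}(m'\cdot x_s)\varphi_{\varsigma'}(m'\cdot x_t)$ is $p^m_{st}\big((1-\varsigma'^2/\varsigma^2)\rho\big)$.

(c) $\mathbb E[F^m_sF^m_t\mid X]\le(1-|\rho|)^{-1/2}$. The same bound holds for $\mathbb E[p^m_{st}(\alpha)\mid X]$ if $|\alpha|\le|\rho|$ or $\varsigma^2\le1/2$.

(d) Both $F_s^m$ and $\varphi_\varsigma(m\cdot x_s)$ are at most $1/\varsigma$ and have mean at most $1$ given $X$.

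*Proof.* (a) Put $z=m\cdot x_s/\varsigma$ and $z'=m\cdot x_t/\varsigma$. Then
$$p^m_{st}(\alpha)=\frac{e^{-q/2}}{2\pi\varsigma^2\sqrt{1-\alpha^2}},\qquad q=\frac{(z+z')^2}{2(1+\alpha)}+\frac{(z-z')^2}{2(1-\alpha)}\ge\frac{z^2+z'^2}2.$$
We have $|\partial_\alpha\log p^m_{st}|\le(1+q/2)/(1-|\alpha|)$. Moreover, $(1+q/2)e^{-q/2}\le Ce^{-q/4}\le C\varsigma^2F_s^mF_t^m$.

(b) Add independent $\mathcal N(0,\varsigma'^2)$ variables to $m'\cdot x_s$ and $m'\cdot x_t$. The two means are the marginal and joint densities of the resulting pair at zero. Given $(X,m)$, this pair has variances $\varsigma^2$ and covariance $(\varsigma^2-\varsigma'^2)\rho$.

(c) By the same convolution argument, each expectation is the density at the origin of a centered normal pair. The first pair has variances $1+3\varsigma^2$ and covariance $(1-\varsigma^2)\rho$. The second has variances $1$ and correlation $\alpha'=(1-\varsigma^2)\rho+\varsigma^2\alpha$. Under either hypothesis, $1-|\alpha'|\ge(1-|\rho|)/2$.

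(d) The pointwise bound is immediate. The means are densities at zero of centered normal variables of variance at least $1$. ∎

## B Proofs of the theoretical results

### B.1 Proof of regularity (Lemma 4.1)

**Condition (A1).** Lemmas A.1 and A.2 give $\mathbb E\sum_sF_s\le n$ and
$$\mathbb E\Big\|\sum_sF_sx_sx_s^\top\Big\|_F^2=\mathbb E\sum_{s,t}F_sF_t\rho_{st}^2\le n/\Delta+Cn^2/d\le Cn^2/d.$$
By Markov's inequality, the two upper bounds in (A1) fail with probability at most $C/\Lambda$.

For the lower bound, let $\bar f=\mathbb E[f_s\mid a]$. With probability at least $1-\Lambda^{-1/2}$ we have $\|a\|^2\le d\sqrt\Lambda$. For such $a$, Chebyshev's inequality gives $\Pr(|a\cdot x_s|\le2\Lambda^{1/4}\mid a)\ge3/4$. The density of $|a\cdot x_s|$ is nonincreasing because $d\ge3$. Hence $\Pr(|a\cdot x_s|\le\Delta\mid a)\ge c\Delta\Lambda^{-1/4}$, and so $\bar f\ge c\Lambda^{-1/4}$.

Given $a$, the $f_s$ are independent with variance at most $\bar f/\Delta$. Therefore $\sum_sf_s\ge n\bar f/2\ge n/\sqrt\Lambda$, except with conditional probability $4/(n\bar f\Delta)\le1/\Lambda$.

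**Condition (A2).** The diagonal of $W$ has expectation at most $(1+d)n/\Delta\le2n^2N^{-2/3}$.

For $s\ne t$, Lemma A.2(b) gives $\mathbb E[f_sf_t\mid X,v]=p^v_{st}((1-\eta)\rho_{st})$, and the blocks are functions of $(X,v)$. Split the pairs at $1-|\rho_{st}|=J^{-1/2}$.

The pairs below this threshold contribute at most $Cn^2J^{-1/4}$, by Lemmas A.2(c) and A.1, even when summed over the whole pool. By Lemma A.2(a) and Cauchy–Schwarz, the other pairs contribute at most
$$CJ^{1/4}\Big(\mathbb E\sum_j\sum_{s,t\in\mathcal B_j}F^v_sF^v_t\Big)^{1/2}\Big(\mathbb E\sum_{s\ne t}F^v_sF^v_t(1+d\rho_{st}^2)^2\Big)^{1/2}.$$
The second expectation is at most $Cn^2$. For the first, put $T=\sum_sF_s^v$, so that $\mathbb ET\le n$ and $\mathbb ET^2\le n/\sigma+Cn^2\le Cn^2$. By the choice of blocks and $J\le n\sigma$, the first expectation is at most $\mathbb E[T^2/J+T/\sigma]\le Cn^2/J$.

Thus $\mathbb EW\le C\Lambda^{-40}n^2$, and (A2) fails with probability at most $C/\Lambda$.

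**Condition (A3).** Since $\Delta^2\le1/2$, Lemmas A.2(c) and A.1 give $\mathbb EU\le Cn^2\sqrt\tau/d^2$.

The classes are functions of $(X,v)$, and $\mathbb E[D_s\mid X,v,a]=f_s$. Therefore
$$\mathbb E[V\mid X,v]=\sum_{\mathcal K}\sum_{s,t\in\mathcal K}\rho_{st}^2\Big(\mathbb E[D_sD_t\mid X,v]-\mathbb E[f_sf_t\mid X,v]\Big).$$
For $s\ne t$, the bracket equals $p^v_{st}((1-\eta^2)\rho_{st})-p^v_{st}((1-\eta)\rho_{st})$. For far pairs, Lemma A.2(a) bounds it by $C\eta\tau^{-3/2}F^v_sF^v_t$. For close pairs and for $s=t$, we bound the bracket by its first term.

These bounds are nonnegative and do not involve the order, so we may sum them over all pairs in the pool. This gives
$$\mathbb EV\le C\eta\tau^{-3/2}\frac{n^2}d+C\sqrt\tau\,\frac{n^2}{d^2}+\frac n\delta\le C\Lambda^{-500}\frac{n^2}d.$$
Hence (A3) fails with probability at most $C/\Lambda$.

**Condition (A4).** Condition on an $a$ with $\|a\|\ge\sqrt\Delta$ and $\bar f\le\Lambda$. This excludes probability at most $C/\Lambda$. Points with $(a\cdot x_s)^2>\|a\|^2/2$ have $f_s\le\Delta^{-1}e^{-1/(4\Delta)}\le1/(2\Lambda)$, so their total mass is at most $n/(2\Lambda)$.

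Let $y_s$ be the normalized projection of $x_s$ onto $a^\perp$. It is uniform on the unit sphere of $a^\perp$ and independent of $f_s$. Put $\epsilon=1/(100\sqrt\Gamma)$ and $k=\lfloor d/2\rfloor$.

Every $E$ in (A4) contains a $k$-dimensional subspace $E'\subseteq a^\perp$. A remaining point that is counted in (A4) satisfies $\|P_{E'}y_s\|\le\epsilon$. The projections $P_{E'}$ have an $\epsilon$-net in operator norm, consisting of such projections, of size at most $(3/\epsilon)^{d^2}$. It suffices to show, for every $P$ in the net, that the points with $\|Py_s\|\le2\epsilon$ have mass at most $n/(2\Lambda)$.

Since $k\ge(d-1)/2\ge d/3$, the small-projection bound gives
$$\Pr(\|Py_s\|\le2\epsilon)\le q_0:=(6\epsilon)^{d/3}\le\Lambda^{-4}.$$
The variables $\zeta_s=\Delta f_s\mathbf 1\{\|Py_s\|\le2\epsilon\}$ are independent, lie in $[0,1]$, and have mean at most $\Delta\Lambda q_0$. Let $\beta=\frac12\log(1/q_0)\ge2\log\Lambda$. Then $\mathbb Ee^{\beta\zeta_s}\le1+e^\beta\mathbb E\zeta_s\le1+\Delta/\Lambda$, and hence
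$$\Pr\Big(\sum_s\zeta_s>\frac{\Delta n}{2\Lambda}\Big)\le\exp\Big(-\frac{\beta\Delta n}{4\Lambda}\Big).$$
The logarithm of the size of the net is at most $18d\beta$, while $\Delta n=dN^{2/3}$. A union bound leaves failure probability at most $1/\Lambda$. ∎

### B.2 Proof of the bounds on $Q$ (Lemma 4.2)

In App. B.2–B.4, all probabilities and entropies are conditional on a regular triple. We first record some consequences of the definitions.

By (A2), each block has mass at most $\sqrt W\le\mu_0/100$. Hence
$$\mu_j/\mu_{j-1}\le1.01,\qquad \chi_j:=\theta_j/\theta_{j-1}-1\le0.021.\tag{1}$$
We have $\|\Sigma_{j-1}\|^{1/2}\le K\Gamma b_{j-1}$, and cells have diameter at most $4/\Gamma$. So, for $s\in\mathcal B_j$,
$$\max(\nu_s,b_J)\le r_s\le\min\big(\nu_s+(1+4K)b_{j-1},\ 2K\Gamma b_{j-1}\big).\tag{2}$$
By (A1), $n/\sqrt\Lambda\le\mu_J\le3\Lambda n$. Therefore
$$L:=\log(\mu_J/\mu_0)\ge\tfrac12\log\Lambda,\qquad \omega^4/b_J^2\le C\Lambda^{38}d^2/n^2.\tag{3}$$

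**(i) If $\mu_j\ge8\mu_0$, then $\operatorname{tr}(\theta_j\Sigma_j)\le0.6d$.** Let $E$ be spanned by eigenvectors for the $\lfloor d/2\rfloor+1$ smallest eigenvalues of $G_j$. The blocks $i\le j$ with $\mu_{i-1}\ge\mu_j/2$ have total mass at least $\mu_j/2-\mu_0/100$. After removing the points counted in (A4), mass at least $\mu_j/4$ remains. By (2), the remaining points have $r_s\le4K\Gamma b_j$. Thus
$$\operatorname{tr}(P_EG_j)\ge\frac{\mu_j}4\cdot\frac1{20000\,\Gamma}\cdot\frac1{4K\Gamma b_j}=\frac{K}{320000}\,d\theta_j\ge9d\theta_j.$$
So at most $\lfloor d/2\rfloor$ eigenvalues of $G_j$ are below $9\theta_j$. It follows that $\operatorname{tr}(\theta_j\Sigma_j)\le d/2+d/10$.

**(ii) Lower bound on $Q$.** We have $\Sigma_J^{-1}\succeq\theta_JI$ and $\log(\theta_J/\theta_0)=2L$. Concavity of $\log\det$ gives
$$2dL\le\log\frac{\det\Sigma_J^{-1}}{\det\Sigma_0^{-1}}\le\sum_j\operatorname{tr}\big(\Sigma_{j-1}(\Sigma_j^{-1}-\Sigma_{j-1}^{-1})\big)=Q+\sum_j\chi_j\operatorname{tr}(\theta_{j-1}\Sigma_{j-1}).$$
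By (1), $\chi_j\le1.1\log(\theta_j/\theta_{j-1})$. The steps with $\mu_{j-1}<8\mu_0$ contribute at most $2.2\,d\log9\le5d$ to the last sum. By (i), the other steps contribute at most $1.32\,dL$. Hence
$$Q\ge0.68\,dL-5d\ge dL/2\ge\tfrac14d\log\Lambda.$$

**(iii) Upper bound on $\sum_sf_s\nu_s$.** Use $\nu_s\le\nu_s^2/r_s+(r_s-\nu_s)$ together with (1) and (2):
$$\sum_sf_s\nu_s\le Q+Cd\sum_j\frac{\mu_j-\mu_{j-1}}{\mu_{j-1}}\le Q+CdL\le CQ.\qquad∎$$

### B.3 Proof of the entropy bound (Lemma 4.3)

**(i) Entropy pays for information about the hints.** The sequence $u_0,\dots,u_J,w$ is a Markov chain, and the labels are functions of $w$. Rearranging the sum that defines $\mathcal H$ gives
$$\begin{aligned}\mathcal H&=\sum_{j=0}^{J-1}\big(H(Y^{j+1}\mid u_j)-H(Y^{j+1}\mid u_{j+1})\big)+H(Y^J\mid u_J)\\&\ge\sum_{j=0}^{J-1}I(Y^{j+1};u_{j+1}\mid u_j)\ \ge\ \sum_{j=0}^{J-1}I(Y^j;u_{j+1}\mid u_j).\end{aligned}\tag{4}$$

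**(ii) A test vector.** Fix $j<J$ and write $\Sigma=\Sigma_j$, $G=G_j$ and $S=\Sigma_j-\Sigma_{j+1}$. Both $S$ and $\Sigma$ lie between $0$ and $\omega^2I$. The increment $\xi=u_{j+1}-u_j\sim\mathcal N(0,S)$ is independent of $u_j$. In steps (ii) and (iii), the indices $s,t$ range over the first $j$ blocks.

Put
$$Z=\sum_s\big(Y_s-\mathbb E[Y_s\mid u_j]\big)\frac{x_s}{r_s}.$$
Apply the Donsker–Varadhan inequality to the law of $\xi$ given $(Y^j,u_j)$, with reference law $\mathcal N(0,S)$ and $\psi(\xi)=Z\cdot\xi/5$. Averaging gives
$$I(Y^j;u_{j+1}\mid u_j)\ge\tfrac15\mathbb E[Z\cdot\xi]-\tfrac1{50}\mathbb E[Z^\top SZ].\tag{5}$$
Gaussian integration by parts gives $\mathbb E[Y_s\xi]=2f_sSx_s$. Hence
$$\mathbb E[Z\cdot\xi]=2\operatorname{tr}(SG).\tag{6}$$

**(iii) The second moment.** We show that
$$\mathbb E[Z^\top SZ]\le10\operatorname{tr}(SG)+d/J.\tag{7}$$
Write
$$\mathbb E[Z^\top SZ]=\sum_{s,t}\frac{x_s^\top Sx_t}{r_sr_t}R_{st},\qquad R_{st}=\mathbb E\operatorname{Cov}(Y_s,Y_t\mid u_j).$$

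*Diagonal terms.* With $z=u_j\cdot x_s/\|x_s\|_\Sigma$, we have $\operatorname{Var}(Y_s\mid u_j)\le2e^{-z^2/2}$. Gaussian convolution and $\|x_s\|_\Sigma\le\nu_s\le r_s$ give
$$R_{ss}\le2\sqrt{2\pi}\,\|x_s\|_\Sigma f_s\le6r_sf_s.$$
The diagonal therefore contributes at most $6\operatorname{tr}(SG)$.

*Off-diagonal terms.* Let $w'$ be a conditionally independent copy of $w$ given $u_j$. Then $R_{st}=\mathbb E[Y_sY_t]-\mathbb E[Y_s\operatorname{sign}(w'\cdot x_t)]$. The pairs $(w\cdot x_s,w\cdot x_t)$ and $(w\cdot x_s,w'\cdot x_t)$ have equal means and variances $\Delta^2$. Their correlations are $\rho_{st}$ and $\rho_{st}-x_s^\top\Sigma x_t/\Delta^2$. By Plackett's identity,
$$R_{st}=4\Delta^2\int_{\rho_{st}-x_s^\top\Sigma x_t/\Delta^2}^{\rho_{st}}p^a_{st}(\alpha)\,d\alpha.$$
We replace $R_{st}$ by
$$\tilde R_{st}=4(x_s^\top\Sigma x_t)\,p^a_{st}\big((1-\eta)\rho_{st}\big)=4(x_s^\top\Sigma x_t)\,\mathbb E[D_sD_t].$$

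For close pairs, the sum of $|R_{st}|+|\tilde R_{st}|$ is at most $4\omega^2U$. Replacing them costs at most $4\omega^4b_J^{-2}U$.

For far pairs, all correlations involved are within $\eta\le\tau/2$ of $\rho_{st}$. Lemma A.2(a) gives
$$|R_{st}-\tilde R_{st}|\le C\eta\tau^{-3/2}\,|x_s^\top\Sigma x_t|\,F_sF_t.$$
Let $\Psi=\sum_{s=1}^nF_sx_sx_s^\top$. By Cauchy–Schwarz,
$$\sum_{s,t}|x_s^\top Sx_t|\,|x_s^\top\Sigma x_t|\,F_sF_t\le\sqrt{\operatorname{tr}(S\Psi S\Psi)\operatorname{tr}(\Sigma\Psi\Sigma\Psi)}\le\omega^4\|\Psi\|_F^2.$$
Replacing the far pairs thus costs at most $C\omega^4b_J^{-2}\Lambda^{-500}\|\Psi\|_F^2$.

Now put $\hat G=\sum_sD_sx_sx_s^\top/r_s$, so that $\mathbb E\hat G=G$. Adding the nonnegative terms with $s=t$ gives
$$\sum_{s\ne t}\frac{x_s^\top Sx_t}{r_sr_t}\tilde R_{st}\le4\,\mathbb E\operatorname{tr}(S\hat G\Sigma\hat G)\le4\operatorname{tr}(SG\Sigma G)+4\omega^4\,\mathbb E\|\hat G-G\|_F^2.$$
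Since $\Sigma=(\theta_jI+G)^{-1}$, we have $G\Sigma G\preceq G$. The first term is therefore at most $4\operatorname{tr}(SG)$. The weight $r_s\ge b_J$ is constant on each class, so Cauchy–Schwarz over the classes gives
$$\mathbb E\|\hat G-G\|_F^2\le b_J^{-2}J\Lambda^{72}V.$$

By (A1), (A3) and (3), the three error terms sum to at most
$$C\omega^4b_J^{-2}\big(U+\Lambda^{-500}\|\Psi\|_F^2+J\Lambda^{72}V\big)\le C\Lambda^{38+232-499}d\le d/J.$$
This proves (7).

**(iv) Summation.** Combining (4)–(7) and summing by parts,
$$\mathcal H\ge\frac15\sum_{j=0}^{J-1}\operatorname{tr}\big((\Sigma_j-\Sigma_{j+1})G_j\big)-d=\frac15\Big(\sum_{j=1}^J\operatorname{tr}(\Sigma_jA_j)-\operatorname{tr}(\Sigma_JG_J)\Big)-d.$$
Here $\operatorname{tr}(\Sigma_JG_J)\le d$. The inequality $(I+A)^{-1}\succeq I-A$ for $A\succeq0$ yields
$$\Sigma_j\succeq\Sigma_{j-1}-\Sigma_{j-1}\big(A_j+\chi_j\theta_{j-1}I\big)\Sigma_{j-1}\succeq(1-\chi_j)\Sigma_{j-1}-\Sigma_{j-1}A_j\Sigma_{j-1}.$$
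By (1),
$$\sum_j\operatorname{tr}(\Sigma_jA_j)\ge0.9\,Q-\omega^4\sum_j\|A_j\|_F^2.$$
By (A2) and (3), the last term is at most $\omega^4b_J^{-2}W/d\le d$. Thus $\mathcal H\ge0.18\,Q-2d$. By Lemma 4.2, this is at least $Q/10$ for large $N$. ∎

### B.4 Proof of the mistake inequality (Lemma 4.4)

For $s\in\mathcal B_j$, let $\gamma_s$ be the probability of the less likely value of $Y_s$, given $u_{j-1}$ and all earlier labels. Every learner has $M\ge\sum_s\mathbb E\gamma_s$. The chain rule gives $\mathcal H=\sum_s\mathbb Eh(\gamma_s)$.

Put $z_s=u_{j-1}\cdot x_s/\nu_s$, and fix $R>0$ and $\beta\in(0,1)$. On $\{|z_s|\le R\}$ we use
$$h(\gamma)\le\gamma\log(e/\gamma)\le\gamma\log(1/\beta)+\beta.$$
On $\{|z_s|>R\}$ we drop the conditioning on earlier labels. With $\Phi$ the standard normal distribution function,
$$\mathbb E[h(\gamma_s)\mid u_{j-1}]\le h(\Phi(-|z_s|))\le Ce^{-z_s^2/3}.$$
Together these give
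$$\mathcal H\le M\log(1/\beta)+\big(\beta e^{R^2/4}+Ce^{-R^2/12}\big)\sum_s\mathbb Ee^{-z_s^2/4}.\tag{8}$$

By Gaussian convolution,
$$\mathbb Ee^{-z_s^2/4}=\sqrt{4\pi}\,\nu_s\,\varphi_{\sqrt{\Delta^2+\nu_s^2}}(a\cdot x_s)\le C\nu_s(f_s+\eta F_s).$$
For the inequality, note that $\nu_s^2\le\eta\Delta^2$, and that for variances in $[\Delta^2,2\Delta^2]$ the derivative of the normal density in its variance is at most $C\Delta^{-2}\varphi_{2\Delta}$.

By (A1), $\eta\sum_s\nu_sF_s\le\eta\omega\Lambda n\le d$. The sum in (8) is therefore at most $C(\sum_sf_s\nu_s+d)$. Choosing first $R$ large and then $\beta$ small, depending only on $\varepsilon$, proves the lemma. ∎

### B.5 Proof of Theorem 1 and Corollary 4.1

**Lower bound.** Take the curriculum that minimizes $B(X,v,\pi)$, with ties broken in a fixed way. On a regular triple, Lemmas 4.2–4.4 give
$$Q/10\le C_\varepsilon M+C\varepsilon Q.$$
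For a sufficiently small absolute $\varepsilon$, this implies $M\ge cQ\ge c\,d\log N$ for every learner.

By Lemma 4.1 and Markov's inequality, all but a $C/\sqrt\Lambda$ fraction of pools satisfy $\Pr(\text{regular}\mid X)\ge1/2$. For these pools, $B_{\min}(X)\ge c\,d\log N$.

**Upper bound.** Fix any pool. Since $\gamma\le h(\gamma)$ on $[0,1/2]$, predicting the more likely label gives $B_{\max}(X)\le H(Y\mid v)$, where $Y$ is the vector of all labels. Let $u$ be an estimate of level $d/n$ that refines $v$. Then
$$H(Y\mid v)\le I(w;u\mid v)+\sum_sH(Y_s\mid u).$$
The first term equals $d\log N$. As in App. B.4, each summand is at most
$$C\,\mathbb E\exp\Big(-\frac{(u\cdot x_s)^2}{4(d/n)^2}\Big)\le Cd/n.$$
This proves Theorem 1. ∎

**Corollary 4.1(a).** Homogeneous halfspaces have VC dimension $d$, so by Sauer's lemma they realize at most $(en/d)^d$ labelings of the pool. The halving algorithm therefore makes $O(d\log(n/d))$ mistakes in every order.

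For $n\ge Cd$, the lower bound follows from $M_{\rm best}\ge B_{\min}$ with $\sigma=1$. For $2d\le n<Cd$, almost surely every $d$ points of the pool are linearly independent. The first $d$ points of any order can then receive independent uniform labels, which forces $d/2$ mistakes in expectation.

**Corollary 4.1(b).** Let $\ell=d\log(n/d)$, and take a pool with $B_{\min}(X)\ge c_0\ell$. Suppose that a learner reaches $c_0\ell/4$ mistakes with probability $p$. Modify it to switch to the halving algorithm at that moment. The modified learner makes at most $c_0\ell/4+1+pC\ell$ mistakes in expectation. This quantity is at least $c_0\ell$, so $p\ge c_0/(2C)$ once $n/d$ is large. ∎
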